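# Delayed Individual Attacks on BB84 with Linear Privacy Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study BB84 with $n$ information bits and with random linear codes, drawn after the transmission, for error correction and privacy amplification. The eavesdropper attaches a separate probe to each qubit, and measures only after the codes and the syndrome are public. Suppose she uses local operations and classical communication among groups of at most $\frac12\log_2 n$ probes, for any number of rounds. We prove that waiting then leaves the asymptotic key rate at its individual-attack value, which is positive up to an error rate of 14.64%. The same holds for every measurement that is separable across single probes. In contrast, a measurement that is separable across groups of a large constant size learns a parity of the key at any rate above the Shor–Preskill rate.

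## 1 Introduction

Attacks on the BB84 key distribution protocol [BB84] are classified by how much coherence the eavesdropper, Eve, can maintain. Let $p$ be the error rate and $h$ the binary entropy. Against unrestricted attacks, linear error correction and privacy amplification give the rate
$$R_{\rm SP}(p)=1-2h(p),$$
which is positive up to about 11.00% [SP00, RK05]. For attacks on individual qubits, Fuchs, Gisin, Griffiths, Niu and Peres [FGGNP] showed that Eve learns at most
$$\iota(p)=1-h\Big(\tfrac12-\sqrt{p(1-p)}\Big)$$
bits about each transmitted bit. The corresponding rate is
$$R_{\rm ind}(p)=1-h(p)-\iota(p).$$
It is positive up to $\frac12-\frac{\sqrt2}4\approx14.64\%$, and is still about $0.195$ where $R_{\rm SP}$ vanishes.

The step from $\iota$ to $R_{\rm ind}$ uses classical privacy amplification [BBCM], which needs the hash function to be independent of Eve's data. Biham, Boyer, Boykin, Mor and Roychowdhury [BBBMR] describe individual-particle attacks in a way that does not give this independence. In their model Eve stores her probes until she has heard everything, including the parity check matrix, the syndrome and the privacy amplification strings. Her attack is called individual if each qubit has its own probe and the probes are then measured one at a time. She may therefore fit her measurements to the very parities that form the key.

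We ask what the key rate is in this model, and how much Eve's measurement must be strengthened before it falls to $R_{\rm SP}$.

We prove that the rate is $R_{\rm ind}$. This remains true if Eve measures adaptively, returns to a probe any number of times, and acts coherently on groups of up to $\frac12\log_2n$ probes. It also remains true for all measurements whose operators are products over single probes, including those that local operations and classical communication (LOCC) cannot implement. The two extensions cannot be combined. We construct a measurement whose operators are products over groups of constant size and which breaks the protocol at any given rate above $R_{\rm SP}$.

Bennett, Mor and Smolin [BMS96] showed that a coherent measurement learns more about an announced parity than separate measurements do. Lütkenhaus [Lut99, Sec. II] considered whether knowing the hash function helps an individual attacker. He argued informally that it does not, because she wants the best knowledge of each bit in any case. However, the best measurement of a probe depends on what Eve already knows about its bit, and the syndrome and her earlier outcomes change that knowledge. As far as we know, $R_{\rm SP}$ is the best rate previously proved for this protocol against delayed adaptive measurements. Adding noise raises the threshold for unrestricted attacks to 12.4% [RGK05] or 12.9% [SRS08], but this changes the protocol.

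The closest rigorous result is due to Liu [Liu15], who proved a privacy amplification theorem against LOCC adversaries who know the hash function. He uses $t$-wise independent hashing with polynomially large $t$, and a union bound over the product operators that can occur as final outcomes. Our attack shows that for linear hashing and groups of probes, no argument can reach $R_{\rm ind}$ from the product form of the final outcomes alone.

We therefore follow Eve through the intermediate stages of her measurement, an idea that goes back to nonlocality without entanglement [BDF+99]. At each stage, few parities are anywhere near being predictable. The total fluctuation available to an LOCC measurement is too small to make any of them predictable. We also need an equidistribution property of random linear codes. Discrepancy theorems of this type, for translates of a test and for large families of tests with small Fourier coefficients, were proved by Doron et al. [DLM+26]. We prove the version we need directly, using the linear independence argument of Zyablov and Pinsker [ZP81].

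We assume ideal qubits, secure laboratories and an authenticated public channel. Our security results concern a restricted adversary and do not improve the threshold for unrestricted attacks.

Section 2 states the results. Section 3 relates Eve's information to the disturbance, and Section 4 describes the property of the codes. Section 5 treats LOCC measurements, and Section 6 completes the security proof. Section 7 presents the attack. The technical lemmas on codes are proved in the appendix.

## 2 The Protocol, the Attacks, and the Main Results

Logarithms are to base 2. All quantum systems are finite dimensional, and measurements have finitely many outcomes. No bound depends on these dimensions or numbers of outcomes.

### 2.1 The protocol

We use the used-bits protocol of [BBBMR] with random codes. Its parameters are $n$, $r$, $m\ge1$ and the allowed error rate $p_a$. Put $N=r+m\le n$.

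1. Alice chooses uniform strings $i,b\in\{0,1\}^{2n}$ and sends each bit $i_t$ in the basis $b_t$. When Bob has all the qubits she announces $b$. He measures in these bases and obtains $j$.
2. Alice announces a uniformly random choice $s$ of $n$ test positions. The test bits $i_T,j_T$ are published. The test is passed if they differ in at most $p_an$ places. We write $x\in\mathbb F_2^n$ for Alice's other bits, the information bits.
3. Alice draws a uniformly random binary $N\times n$ matrix $P$ of rank $N$. She computes $xP^\top=(\xi,a)$, where $\xi$ has $r$ bits and $a$ has $m$ bits. She announces $P$ and $\xi$. Her key is $a$.
4. Bob finds a string with syndrome $\xi$ that is nearest to his information bits, and computes his key from it.

### 2.2 Eavesdropping

Eve applies an arbitrary unitary $U_t$ to the $t$-th qubit and a fresh probe. The $U_t$ may all be different. We call this an attack with *separate probes*.

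After step 3 she partitions the probes into groups of size at most $k$ and measures them. The partition and the measurement may depend on all the public data. We consider two classes.

- A **$k$-LOCC measurement** has finitely many rounds. In each round Eve selects a group, applies a quantum instrument to it, and records the outcome. Her choices may depend on all earlier outcomes. Each group may use and keep its own ancillas. There is no bound on the number of rounds.
- A **$k$-separable measurement** is a POVM in which every element is a tensor product of positive operators, one for each group.

Every $k$-LOCC measurement is $k$-separable. The individual-particle attacks of [BBBMR] use 1-LOCC measurements.

### 2.3 The security criterion

As in [BBBMR], let $\mathbf I'_{Eve}$ be the mutual information between the key and Eve's outcome, given the values of the public data, when the test is passed. Let it be zero otherwise. We bound its expectation $\langle\mathbf I'_{Eve}\rangle$, which includes the average over $P$. Markov's inequality then bounds the probability that the test is passed while Eve's information is not negligible.

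### 2.4 The main results

**Theorem 1.** *Let $0<p_a<\frac12$ and $\delta>0$. There are $c>0$ and $n_0$, depending only on $p_a$ and $\delta$, with the following property. Let $n\ge n_0$, $1\le k\le\frac12\log n$, and*
$$r\ge n\big(h(p_a)+\delta\big),\qquad r+m\le n\big(1-\iota(p_a)-\delta\big).$$
*Then every attack with separate probes satisfies:*

1. *$\langle\mathbf I'_{Eve}\rangle\le2^{-cn/k}$ if the measurement is $k$-LOCC.*
2. *$\langle\mathbf I'_{Eve}\rangle\le2^{-cn}$ if the measurement is 1-separable.*
3. *The probability that the test is passed and the two keys differ is at most $2^{-cn}$.*

Thus every rate below $R_{\rm ind}(p_a)$ is attained. It is known that no higher rate is possible. The attack of [FGGNP] gives Bob and Eve binary symmetric channels with error probabilities $p$ and $\frac12-\sqrt{p(1-p)}$, and the one-way key capacity of this source is $\max\{R_{\rm ind}(p),0\}$ [AC93].

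**Theorem 2.** *Let $0<p_a<\frac12$ and $\delta>0$. There are constants $k$ and $c>0$ such that the following holds for large $n$. If*
$$r+m\ge n\big(1-h(p_a)+\delta\big),$$
*there is an attack with separate probes and a $k$-separable measurement for which, with probability at least $1-2^{-cn}$, the test is passed and Eve learns with certainty the XOR of a nonempty set of key bits. In particular $\langle\mathbf I'_{Eve}\rangle\ge1-2^{-cn}$. If $r\ge n(1-h(p_a)+\delta)$, she can learn in this way any one key bit that she chooses.*

Bob needs $r\ge nh(p_a)-o(n)$ to recover $x$. So the first hypothesis covers all rates above $R_{\rm SP}$, and the second covers all error rates above the Shor–Preskill threshold. Together with the known security below $R_{\rm SP}$, the theorems give these error thresholds for the protocol.

| Eve's measurement | Single probes | Groups of $k$ probes |
|---|---|---|
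| LOCC | 14.64% | 14.64%, for $k\le\frac12\log n$ |
| Separable | 14.64% | tends to 11.00% as $k\to\infty$ |

## 3 Eve's Probes: Information and Disturbance

### 3.1 Reduction to the information bits

Fix $b,s,i_T,j_T$. The string $x$ is then uniform. The probes of the information bits are in a state $\bigotimes_{t=1}^n\rho_t^{x_t}$, where we have renumbered the positions.

The probes of the test bits are in a known product state that does not depend on $x$. We treat them as local ancillas. This preserves both classes of measurements, so from now on there are $n$ probes.

Let $V$ be the row space of $P$. Fixing $(\xi,a)$ amounts to fixing a coset $C$ of $V^\perp$. For a given measurement we use three distributions:

- $Q_C$ is the law of the outcome $y$ when $x$ is uniform in $C$.
- $Q$ is the law of $y$ when $x$ is uniform in $\mathbb F_2^n$.
- $\pi_y$ is the posterior law of $x$ in the latter experiment.

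Bayes' rule gives $Q_C(y)=2^N\pi_y(C)Q(y)$. Therefore
$$d_{\rm TV}(Q_C,Q)=\mathbb E_Q\big(1-2^N\pi_y(C)\big)_+ .\tag{1}$$

**Definition.** The matrix $P$ is *$\kappa$-hiding* for a class of measurements if $d_{\rm TV}(Q_C,Q)\le\kappa$ for every measurement in the class and every coset $C$.

We need every coset, and not just most cosets, because Eve chooses her measurement after seeing $\xi$. By (1) we may work under $Q$, where the bits of $x$ are independent. We also need only a lower bound on $\pi_y(C)$.

### 3.2 A bound for product outcomes

Extend $\iota$ by setting $\iota(e)=1$ for $e\ge\frac12$.

**Lemma 1.** *The function $\iota$ is nondecreasing, concave and 3-Lipschitz on $[0,1]$. For $e\le\frac14$ we have $\log(1+2e)\le\iota(e)$.*

*Proof.* For $0<e<\frac12$ put $\beta=2\sqrt{e(1-e)}=\tanh u$. Differentiation gives $\iota'(e)=\frac2{\ln2}\frac u{\sinh u}$. This is positive, decreasing and less than 3.

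Next, $\iota(e)\ln2=\sum_{i\ge1}\frac{\beta^{2i}}{2i(2i-1)}$. Its first two terms add up to $2e-2e^2+\frac43e^2(1-e)^2$. On the other hand, $\ln(1+2e)\le2e-2e^2+\frac83e^3$. Finally, $(1-e)^2\ge2e$ for $e\le\frac14$. ∎

Let $e_t$ be the error probability that $U_t$ would cause on a uniform bit sent in the basis conjugate to $b_t$.

For a 1-separable measurement, $\pi_y$ is a product of one-bit laws $\pi_{y,t}$. Put $\beta_t=\pi_{y,t}(0)-\pi_{y,t}(1)$, and define $d_t\in[0,\frac12]$ by $\beta_t^2=4d_t(1-d_t)$. Then $H(\pi_{y,t})=1-\iota(d_t)$.

**Lemma 2.** *For every 1-separable measurement and every set $S$ of positions,*
$$\mathbb E_Q\prod_{t\in S}d_t\le\prod_{t\in S}e_t .$$

*Proof.* Let $\psi_0,\psi_1$ be the joint states of probe $t$ and Bob's qubit for $x_t=0,1$. Let $\mathsf X$ flip Bob's qubit in the basis $b_t$. The conjugate inputs produce $(\psi_0\pm\psi_1)/\sqrt2$, and Bob reads them by measuring $\mathsf X$. Hence
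$$e_t=\tfrac12\big(1-\operatorname{Re}\langle\psi_0|\mathsf X|\psi_1\rangle\big)=\|\omega_t\|^2,\qquad\text{where }\omega_t=\tfrac12(\psi_0-\mathsf X\psi_1).$$

Let $M$ be the $t$-th factor of a POVM element of positive probability, and put $\alpha_u=\operatorname{Tr}M\rho_t^u$. Then $\sqrt{\alpha_0}=\|M^{1/2}\psi_0\|$ and $\sqrt{\alpha_1}=\|M^{1/2}\mathsf X\psi_1\|$. The triangle inequality gives
$$\frac{\alpha_0+\alpha_1}2\,d_t=\frac{(\sqrt{\alpha_0}-\sqrt{\alpha_1})^2}4\le\langle\omega_t|M|\omega_t\rangle .$$

Now $Q(y)$ is the product over $t$ of the numbers $(\alpha_0+\alpha_1)/2$. So $Q(y)\prod_{t\in S}d_t$ is at most the trace of the POVM element against
$$\bigotimes_{t\in S}\operatorname{Tr}_{\rm Bob}|\omega_t\rangle\langle\omega_t|\ \otimes\ \bigotimes_{t\notin S}\tfrac12(\rho_t^0+\rho_t^1).$$
This positive operator has trace $\prod_{t\in S}e_t$. Summing over $y$ proves the lemma. ∎

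Let $G_t$ be the infimum, over all measurements of probe $t$, of the conditional entropy of $x_t$ given the outcome. Lemmas 1 and 2, applied to one probe, recover the bound $G_t\ge1-\iota(e_t)$ of [FGGNP]. By concavity,
$$\sum_te_t\le n\bar p\quad\Longrightarrow\quad\sum_tG_t\ge n\big(1-\iota(\bar p)\big).\tag{2}$$

## 4 Random Linear Codes and Product Distributions

Fix $0<\epsilon<\frac15$. Assume $N+5\epsilon n\le n$ and $1\le k\le\frac12\log n$. Choose an integer $q$ with $(1-(1-\epsilon)\epsilon^2)^q\le\epsilon$, and put
$$c_0=\min\Big\{\frac{\epsilon^2}{400},\frac\epsilon{12q}\Big\},\qquad\ell=\Big\lfloor\frac{c_0n}k\Big\rfloor,\qquad L=2^\ell .$$
We take $n$ large in terms of $\epsilon$. Since $\ell=\Omega(n/\log n)$, the number $L$ exceeds any fixed polynomial in $n$.

For the analysis only, extend $V$ to a uniformly random subspace $V'\supset V$ of dimension $N+2\ell$.

For a function $f$ on binary strings, write $\hat f(v)=\sum_xf(x)(-1)^{v\cdot x}$. Call a distribution on $\mathbb F_2^n$ a *$k$-product* if it has the form $\bigotimes_B\mu_B$ for some partition of the positions into sets $B$ of size at most $k$.

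**Lemma 3.** *Let $\mu$ be a $k$-product with $H(\mu)\ge N+2\epsilon n$. There is a function $0\le f\le\mu$ with*
$$\|\mu-f\|_1\le2^{-\epsilon^2n/(20k)}\le L^{-20},\qquad\sum_v\hat f(v)^2\le2^{n-N-\epsilon n}.$$

**Lemma 4.** *With probability at least $1-2^{-n}$, the pair $(V,V')$ has the following two properties, simultaneously for all $k$-products $\mu=\bigotimes_B\mu_B$ with $H(\mu)\ge N+3\epsilon n$.*

*(a) If $\hat\mu_B(u)\ge\epsilon$ for all $B$ and $u$, then at most $L$ vectors $v\in V'$ have $\hat\mu(v)\ge L^{-15}$.*

*(b) If*
$$\prod_B\big(\epsilon+(1-\epsilon)\hat\mu_B(v_B)^2\big)\le L^{-11}\quad\text{for all }v\in V'\setminus\{0\},\tag{3}$$
*then $\mu(C)\ge(1-2/L)2^{-N}$ for every coset $C$ of $V^\perp$.*

Both lemmas are proved in the appendix. High entropy alone cannot give the conclusion of (b), because a product distribution may fix all the bits in the support of a light vector of $V$.

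Call an outcome $y$ *safe* if $\pi_y$ is a $k$-product that has entropy at least $N+3\epsilon n$ and satisfies (3). Equation (1) gives the following.

**Corollary 1.** *Suppose $(V,V')$ has the properties in Lemma 4. If the outcome of a measurement is safe with $Q$-probability at least $1-2/L$, then $d_{\rm TV}(Q_C,Q)\le4/L$ for every coset $C$.*

## 5 Following Eve's Measurement Round by Round

In this section the states $\rho_t^0,\rho_t^1$ are arbitrary, but fixed before $P$ is drawn. We assume only that
$$\sum_tG_t\ge N+5\epsilon n.\tag{4}$$
Probabilities of outcomes are taken under $Q$.

### 5.1 The state of a group

Given the outcomes so far, the joint state of $x$ and the probes is a product over the groups. The factor of a group $B$ is a family of positive operators $(\sigma^u)_{u\in\{0,1\}^B}$, indexed by the value of $x_B$. Their sum $\sigma$ has trace one. An instrument $\{\mathcal J_y\}$ on $B$ gives the outcome $y$ with probability $\operatorname{Tr}\mathcal J_y(\sigma)$. It replaces $\sigma^u$ by $\mathcal J_y(\sigma^u)/\operatorname{Tr}\mathcal J_y(\sigma)$ and leaves the other factors unchanged.

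We attach three quantities to the current state of $B$.

- The posterior is $\pi_B(u)=\operatorname{Tr}\sigma^u$.
- The *equivocation* $G_B$ is the infimum, over all further measurements of $B$, of the conditional entropy of $x_B$.
- The *predictability* of a parity $v\in\{0,1\}^B$ is
$$\chi_B(v)=\operatorname{Tr}\big(\Delta_v\sigma^{-1/2}\Delta_v\sigma^{-1/2}\big),\qquad\Delta_v=\sum_u(-1)^{v\cdot u}\sigma^u .$$

Inverses are taken on the support of $\sigma$.

**Lemma 5.**

*(a) $G_B$ is a submartingale, and $H(\pi_B)\ge G_B$. Initially $G_B\ge\sum_{t\in B}G_t$.*

*(b) Each $\chi_B(v)$ is a supermartingale, and $\hat\pi_B(v)^2\le\chi_B(v)$.*

*(c) There is a distribution $\nu_B$ with $\hat\nu_B=\chi_B$ and $H(\nu_B)\ge G_B$. In particular $\chi_B\le1$.*

*Proof.* (a) An instrument followed by a measurement depending on its outcome is itself a measurement. This gives the submartingale property. The trivial measurement gives $H(\pi_B)\ge G_B$.

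For the initial state and any outcome $Y$, we have $H(x_B\mid Y)\ge\sum_{t\in B}H(x_t\mid Y,x_{B\setminus t})$. Once $x_{B\setminus t}$ is fixed, $Y$ is the outcome of a measurement of probe $t$ alone. So each term is at least $G_t$.

(b) Put $K(\alpha,\sigma)=\operatorname{Tr}(\alpha\sigma^{-1/2}\alpha\sigma^{-1/2})$. For $\alpha\ge0$ supported in the support of $\sigma$, applying a channel to both arguments cannot increase $K$. This is data processing for the sandwiched Rényi divergence of order 2 [MDS+13]. We have $\sigma+\Delta_v\ge0$ and
$$K(\sigma+\Delta_v,\sigma)=1+2\operatorname{Tr}\Delta_v+K(\Delta_v,\sigma).$$
Hence $K(\Delta_v,\sigma)$ cannot increase either.

Apply this to the channel $\bigoplus_y\mathcal J_y$. Since $K$ is additive over direct sums and homogeneous of degree one, we obtain the supermartingale property. Applying it to the trace gives $\hat\pi_B(v)^2\le\chi_B(v)$.

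(c) Imagine performing the pretty good measurement $\{\sigma^{-1/2}\sigma^u\sigma^{-1/2}\}$ [HW94], with outcome $x'_B$. Let $\nu_B$ be the law of $x_B\oplus x'_B$. Expanding both factors $\Delta_v$ shows that $\hat\nu_B(v)=\chi_B(v)$. Also $H(\nu_B)\ge H(x_B\mid x'_B)\ge G_B$. ∎

To limit the effect of a single round, we keep the predictabilities away from zero. Define
$$\theta_B(u)=\epsilon+(1-\epsilon)\chi_B(u)\in[\epsilon,1],\qquad\theta(v)=\prod_B\theta_B(v_B).$$
Let $\mu=\bigotimes_B\big(\epsilon\delta_0+(1-\epsilon)\nu_B\big)$, where $\delta_0$ is the point mass at zero. By Lemma 5(c) and the concavity of entropy, this $k$-product satisfies
$$\hat\mu_B=\theta_B,\qquad\hat\mu=\theta,\qquad H(\mu)\ge\sum_BG_B-\epsilon n.\tag{5}$$

### 5.2 The equivocation stays large

**Lemma 6.** *For every $k$-LOCC measurement, the probability that $\sum_BG_B$ ever falls below $N+4\epsilon n$ is at most $1/L$.*

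*Proof.* Put $D_B=|B|-G_B\in[0,|B|]$ and $\lambda=\epsilon/k$. Each $D_B$ is a supermartingale, and only one of them changes in a round. Hence $\prod_B(1+\lambda D_B)$ is a nonnegative supermartingale. Since $\sum_BD_B^2\le kn$, its natural logarithm lies between $\lambda\sum_BD_B-\lambda^2kn/2$ and $\lambda\sum_BD_B$.

By (4) and Lemma 5(a), the event in question requires $\sum_BD_B$ to rise by more than $\epsilon n$. The maximal inequality bounds its probability by
$$e^{-\lambda\epsilon n+\lambda^2kn/2}=e^{-\epsilon^2n/(2k)}\le1/L.\qquad∎$$

### 5.3 No parity becomes predictable

Put $\tau=L^{-14}$.

**Lemma 7.** *With probability at least $1-2^{-\epsilon n/2}$ over $V'$, the initial state satisfies $\theta(v)\le\tau$ for all $v\in V'\setminus\{0\}$ and all partitions into groups of size at most $k$.*

*Proof.* Let $\theta^*$ be the initial function $\theta$ for the partition into single probes. By (4) and (5), it is the Fourier transform of a 1-product of entropy at least $N+4\epsilon n$. This distribution does not depend on $V'$.

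Lemma 3, used with groups of size one, gives a function $f$ within $2^{-\epsilon^2n/20}\le L^{-20k}$ of it. If $\theta^*(v)>\tau^k$, then $\hat f(v)\ge L^{-15k}$. There are at most $L^{30k}2^{n-N-\epsilon n}$ such vectors. A nonzero vector lies in $V'$ with probability at most $2^{N-n}L^2$. So, except with probability $L^{32k}2^{-\epsilon n}\le2^{-\epsilon n/2}$, we have $\theta^*\le\tau^k$ on $V'\setminus\{0\}$.

Now take any partition. Initially $\chi_B(v_B)=\prod_{t\in B}\chi_{\{t\}}(v_t)$, so $\theta_B(v_B)\le\theta_{\{t\}}(v_t)$ for each $t\in B$. It follows that $\theta(v)^k\le\theta^*(v)$. ∎

Each $\theta(v)$ is a supermartingale, but there are too many vectors $v$ for a union bound. The next lemma counts a vector only while $\theta(v)$ is near $\tau$, and there are few such vectors at any one time.

**Lemma 8.** *Suppose $(V,V')$ has the properties in Lemmas 4 and 7. Run a $k$-LOCC measurement, and stop it early if $\sum_BG_B$ falls below $N+4\epsilon n$. Except with probability $1/L$, the state in which it stops satisfies $\theta(v)\le L^{-11}$ for all $v\in V'\setminus\{0\}$.*

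*Proof.* Define
$$g(z)=\begin{cases}0&z\le\tau,\\(z-\tau)^2/(2\tau)&\tau\le z\le2\tau,\\z-3\tau/2&z\ge2\tau,\end{cases}\qquad\Phi=\sum_{v\in V'\setminus\{0\}}g(\theta(v)).$$
Initially $\Phi=0$.

Consider a round acting on $B$ before the process has stopped. Primes denote values after this round, except that $g'$ is the derivative of $g$. Put $z=\theta(v)$. Then $z'=z\,\theta'_B(v_B)/\theta_B(v_B)$ lies in $[\epsilon z,z/\epsilon]$.

Call $v$ *active* if $\epsilon\tau\le z\le2\tau/\epsilon$. If $v$ is not active, $g$ is affine between $z$ and $z'$. Since $g'$ is $(1/\tau)$-Lipschitz,
$$g(z')\le g(z)+g'(z)(z'-z)+\frac{(z'-z)^2}{2\tau}\,\mathbf 1[v\text{ is active}].$$
The linear term has nonpositive conditional expectation, by Lemma 5(b) and because $g'\ge0$. For active $v$,
$$|z'-z|\le2\tau\epsilon^{-2}\,|\theta'_B(v_B)-\theta_B(v_B)|.$$

The process has not stopped, so the distribution $\mu$ in (5) has entropy at least $N+3\epsilon n$. As $\epsilon\tau\ge L^{-15}$, Lemma 4(a) shows that at most $L$ vectors of $V'$ are active. Therefore
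$$\mathbb E[\Phi'-\Phi\mid\text{past}]\le2L\tau\epsilon^{-4}\sum_{u\in\{0,1\}^B}\mathbb E\big[(\theta'_B(u)-\theta_B(u))^2\mid\text{past}\big].\tag{6}$$

A supermartingale $S$ with values in $[0,1]$ satisfies
$$\mathbb E[(S'-S)^2\mid\text{past}]\le\mathbb E[(1-S')^2-(1-S)^2\mid\text{past}].$$
So its squared increments have expected sum at most 1, whatever the number of rounds. There are at most $n2^k\le n^{3/2}$ pairs $(B,u)$. Summing (6) over the rounds gives
$$\mathbb E\,\Phi_{\rm final}\le2\epsilon^{-4}n^{3/2}L^{-13}.$$

If some $\theta(v)$ exceeds $L^{-11}$, then $\Phi\ge L^{-11}/2$. By Markov's inequality this has probability at most $4\epsilon^{-4}n^{3/2}L^{-2}\le1/L$. ∎

### 5.4 Privacy amplification against LOCC

**Proposition 1.** *Assume (4). With probability at least $1-2^{-\epsilon n/3}$, the matrix $P$ is $(4/L)$-hiding for $k$-LOCC measurements.*

*Proof.* With at least this probability, $(V,V')$ has the properties in Lemmas 4 and 7. Fix such a pair and any $k$-LOCC measurement.

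By Lemmas 6 and 8, with probability at least $1-2/L$ the measurement reaches its end with $\sum_BG_B\ge N+4\epsilon n$ and with $\theta\le L^{-11}$ on $V'\setminus\{0\}$. The posterior is $\bigotimes_B\pi_B$. By Lemma 5(a) and (b), such an outcome is safe. Now apply Corollary 1. ∎

**Remark.** An EPR pair can be written as $2\sigma_+-\sigma_-$ with separable states $\sigma_\pm$ [VT99]. Letting the groups share $E$ such pairs before the first round therefore multiplies the bound $4/L$ by at most $3^E$. The bound remains $2^{-\Omega(n/k)}$ for $E\le\ell/2$.

## 6 Completing the Security Proof

### 6.1 Separable measurements on single probes

A separable measurement has no intermediate stages. For single probes, Lemma 2 takes their place.

**Proposition 2.** *Let $k=1$. Assume $\sum_te_t\le n\bar p$, where $\bar p\le\frac14$ and $n(1-\iota(\bar p))\ge N+5\epsilon n$. With probability at least $1-2^{-\epsilon n/3}$, the matrix $P$ is $(4/L)$-hiding for 1-separable measurements.*

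*Proof.* We check the two conditions for a safe outcome.

*Entropy.* Expanding the product and using Lemma 2 gives $\mathbb E_Q\prod_t(1+\epsilon d_t)\le e^{\epsilon n\bar p}$. Since $d_t\le\frac12$, the product is at least $\exp(\epsilon\sum_td_t-\epsilon^2n/8)$. Hence $\sum_td_t\le n(\bar p+\epsilon/3)$, except with probability $e^{-\epsilon^2n/5}\le1/L$. In that case Lemma 1 gives $H(\pi_y)\ge N+4\epsilon n$.

*Parities.* For $\mu=\pi_y$, the product in (3) equals
$$\vartheta_y(v)=\prod_{t:\,v_t=1}\big(1-(1-\epsilon)(1-2d_t)^2\big).$$
The $q$-th power of the $t$-th factor is at most $\epsilon+2d_t$. If $1-2d_t\ge\epsilon$, this follows from the choice of $q$. Otherwise $\epsilon+2d_t>1$. Lemma 2 now gives
$$\mathbb E_Q\sum_{v\in V'\setminus\{0\}}\vartheta_y(v)^q\le Z,\qquad Z=\sum_{v\in V'\setminus\{0\}}\ \prod_{t:\,v_t=1}(\epsilon+2e_t).$$

The number $Z$ does not depend on the measurement. By Lemma 1, $\log(1+2\bar p+\epsilon)\le\iota(\bar p)+2\epsilon$. Averaging over $V'$, we get
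$$\mathbb EZ\le2^{N-n}L^2(1+2\bar p+\epsilon)^n\le L^22^{-3\epsilon n}\le2^{-2\epsilon n}.$$
So $Z\le2^{-\epsilon n}$, except with probability $2^{-\epsilon n}$. For such $V'$ and any 1-separable measurement, (3) fails with $Q$-probability at most $L^{11q}2^{-\epsilon n}\le1/L$.

Lemma 4 and Corollary 1 complete the proof. ∎

### 6.2 Proof of Theorem 1

The hypotheses can hold only if $R_{\rm ind}(p_a)>0$ and $\delta<1$. In particular $p_a<0.15$. Put $\epsilon=\delta/10$. Choose $0<\eta\le\epsilon$ so that $\bar p=p_a+\eta$ satisfies $h(\bar p)\le h(p_a)+\delta/2$. Then $\bar p\le\frac14$, and Lemma 1 gives $n(1-\iota(\bar p))\ge N+5\epsilon n$.

*The test.* For each of the $2n$ positions, consider the indicator of an error and the number $e_t$, which is a function of $b_t$. These pairs are independent of each other and of $s$. The two members of a pair have the same mean, because $b_t$ is uniform. Let $\bar e$ be the average of these $2n$ means.

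Consider three averages: the error rate on the test bits, the error rate on the information bits, and the average of $e_t$ over the information bits. Apply Hoeffding's inequality [Hoe63] first to the sample $s$ and then to the independent variables. Each of the three is within $\eta/2$ of $\bar e$, except with probability $4e^{-n\eta^2/8}$. So, outside an event of probability $12e^{-n\eta^2/8}$, passing the test implies that the last two averages are at most $\bar p$.

*Reliability.* Suppose there are at most $\bar pn$ errors in the information bits. Bob can fail only if another string within distance $\bar pn$ of his has syndrome $\xi$. Since $P$ is independent of both strings, this has probability at most $2^{nh(\bar p)-r}\le2^{-\delta n/2}$. This proves part 3.

*Secrecy.* Fix $b,s,i_T,j_T$ such that $\sum_te_t\le n\bar p$ over the information bits. Then (2) gives (4). By Proposition 1 or 2, except with probability $2^{-\epsilon n/3}$, the matrix $P$ is $\kappa$-hiding for Eve's class, with $\kappa=4/L$.

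Fix such a $P$ and any $\xi$, and consider the measurement that Eve then chooses. The key is uniform. Its joint law with the outcome is within $\kappa$ of the product of the uniform law and $Q$. A change of at most $\kappa\le\frac12$ in total variation changes the conditional entropy of an $m$-bit variable by at most $\kappa m+h(\kappa)$ [AS20]. This bounds Eve's information.

In all other cases her information is at most $m\le n$. Hence
$$\langle\mathbf I'_{Eve}\rangle\le n\big(12e^{-n\eta^2/8}+2^{-\epsilon n/3}+4/L\big)+h(4/L).$$
Since $L\ge2^{c_0n/k-1}$ and $k\le\frac12\log n$, parts 1 and 2 follow. ∎

## 7 A Separable Attack

We now prove Theorem 2. Choose $0<p<p_a$ with $h(p)\ge h(p_a)-\delta/2$. After renaming $\delta/2$ as $\delta$, the hypotheses hold with $p$ in place of $p_a$. They imply $\delta\le h(p)$.

### 7.1 The probes

Put $p_0=1-p$ and $p_1=p$. Eve uses the standard two-qubit probe
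$$|\psi\rangle\mapsto\sum_{u,u'\in\{0,1\}}\sqrt{p_up_{u'}}\ \big(\sigma_x^u\sigma_z^{u'}|\psi\rangle\big)\,|u\rangle|u'\rangle,$$
where $\sigma_x,\sigma_z$ are Pauli matrices. It causes independent errors with probability $p$ in either basis. The test is therefore passed with probability $1-2^{-\Omega(n)}$.

In the $z$ basis, the second probe qubit is left in the state $\sqrt{p_0}|0\rangle+(-1)^{x_t}\sqrt{p_1}|1\rangle$. In the $x$ basis, a controlled-$\sigma_z$ between the two probe qubits puts the first one in this state. So, after operations on single probes, Eve holds
$$|\phi_x\rangle=\sum_{z\in\mathbb F_2^n}(-1)^{x\cdot z}\sqrt{\mathsf p(z)}\,|z\rangle,\qquad\mathsf p(z)=p^{|z|}(1-p)^{n-|z|}.$$

Let $v_0$ be one of the last $m$ rows of $P$. For the first claim of the theorem, let $W$ be the span of all the other rows. For the last claim, let $W$ be the span of the first $r$ rows, and let $v_0$ be the row of the chosen bit. In both cases
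$$w=\dim W\ge n\big(1-h(p)+\delta\big)-1 .$$
Put $\mathcal T=v_0+W$, and note that $0\notin\mathcal T$. Eve knows $\xi$, so it suffices for her to learn $v\cdot x$ for some $v\in\mathcal T$.

### 7.2 The measurement

Choose $k$ with $\log(k+1)\le\delta k/20$. Split the probes into $n_k=\lceil n/k\rceil$ groups of size at most $k$. For large $n$,
$$2^{n_k}\le(k+1)^{n_k}\le2^{\delta n/16}.\tag{7}$$
Write $z\sim z'$ if $z$ and $z'$ have the same weight in every group. There are at most $(k+1)^{n_k}$ equivalence classes, and $\mathsf p$ is constant on each.

If $v\in\mathcal T$ and $z\oplus v\sim z$, we call
$$R=\prod_B\{z_B,\ z_B\oplus v_B\}$$
a *box*. A box lies in one class, has at most $2^{n_k}$ elements, and determines $v$. Any of its elements generates it together with $v$. So the number of boxes containing $z$ is
$$\deg z=\#\{v\in\mathcal T:z\oplus v\sim z\}.$$

The span of $\{|z'\rangle:z'\in R\}$ has an orthonormal basis of product vectors. The factor on $B$ is $|z_B\rangle$ if $v_B=0$, and is one of $(|z_B\rangle\pm|z_B\oplus v_B\rangle)/\sqrt2$ otherwise. The strings $z_B$ and $z_B\oplus v_B$ have equal weight. Hence a basis vector is orthogonal to $\phi_x$ unless each of its signs equals $(-1)^{v_B\cdot x_B}$. In that case the product of its signs is $(-1)^{v\cdot x}$.

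Define
$$\lambda_R=\frac1{\max_{z\in R}\deg z},\qquad S(z)=\sum_{R\ni z}\lambda_R\le1 .$$
Eve's POVM has two kinds of elements:

- $\lambda_R$ times the projector onto a basis vector of a box $R$;
- $(1-S(z))\,|z\rangle\langle z|$, for each string $z$.

These elements sum to the identity, and each is a product over the groups. An outcome of the first kind reveals $v$ and $v\cdot x$ without error. The total probability of such outcomes is $\sum_z\mathsf p(z)S(z)$, for every $x$.

### 7.3 The probability of success

Consider a class of size $M\ge2^{n(h(p)-\delta/4)}$. The law of $\mathcal T$ is invariant under $GL_n(\mathbb F_2)$, which acts transitively on ordered pairs of distinct nonzero vectors. Thus a nonzero vector lies in $\mathcal T$ with probability $2^w/(2^n-1)$. Two distinct ones both do with probability
$$\frac{2^w(2^w-1)}{(2^n-1)(2^n-2)}\le\Big(\frac{2^w}{2^n-1}\Big)^2 .$$
For $z$ in the class, $\deg z$ therefore has mean
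$$D=\frac{(M-1)2^w}{2^n-1}\ge2^{\delta n/2}$$
and variance at most $D$.

Put $\zeta=2^{-\delta n/8}$, and call $z$ *heavy* if $\deg z>(1+\zeta)D$. A heavy string satisfies $\deg z\le\frac{1+\zeta}{\zeta^2D}(\deg z-D)^2$. Hence
$$\mathbb E\big[\deg z\cdot\mathbf 1[z\text{ is heavy}]\big]\le(1+\zeta)/\zeta^2 .$$

Keep only the boxes that contain no heavy string. With all sums restricted to the class,
$$\sum_zS(z)=\sum_R|R|\lambda_R\ \ge\ \frac{\sum_z\deg z-2^{n_k}\sum_{z\text{ heavy}}\deg z}{(1+\zeta)D}.$$
By (7), the expected average of $S$ over the class is at least
$$\frac1{1+\zeta}-\frac{2^{n_k}}{\zeta^2D}\ge1-2\zeta .$$

It remains to bound the mass of the smaller classes. By Hoeffding's inequality, the strings with $\mathsf p(z)>2^{-n(h(p)-\delta/8)}$ have total mass $2^{-\Omega(n)}$. The other strings in small classes have total mass at most $(k+1)^{n_k}2^{-\delta n/8}\le2^{-\delta n/16}$.

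So Eve succeeds with probability $1-2^{-\Omega(n)}$, averaged over $P$. Each successful outcome confines the uniform key to half of its values. This gives the bound on her information and proves Theorem 2. ∎

## 8 Summary

For attacks with separate probes, waiting for the random linear codes does not lower the asymptotic key rate of BB84 if Eve uses LOCC among groups of at most $\frac12\log n$ probes, or a separable measurement on single probes. Separable measurements on groups of growing constant size lower the rate to that of unrestricted attacks.

Between the two thresholds, Eve's states for a one-bit key show nonlocality without entanglement in a strong form. They are mixtures of product states. Across groups of a suitable constant size, a separable measurement identifies the bit almost surely, while every LOCC measurement has exponentially small advantage.

Our proof uses the full randomness of the matrix $P$, and does not cover Toeplitz hashing. The restriction on $k$ comes from counting $k$-products in Lemma 4. We do not know the largest group size for which the LOCC rate remains $R_{\rm ind}$.

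## Appendix A Technical Lemmas

### A.1 Proof of Lemma 3

Let $f(x)=\mu(x)$ if $\mu(x)\le2^{-N-\epsilon n}$, and $f(x)=0$ otherwise. Parseval's identity gives the second claim.

For $x\sim\mu$, the variables $Y_B=-\log\mu_B(x_B)$ are independent and nonnegative. They satisfy $\Pr[Y_B>|B|+u]\le2^{-u}$ for $u\ge0$. Hence
$$\mathbb EY_B^2\le\big(|B|+\sqrt2/\ln2\big)^2\le10|B|^2,$$
and so $\sum_B\mathbb EY_B^2\le10kn$.

For $\lambda>0$ we have $e^{-\lambda Y_B}\le1-\lambda Y_B+\lambda^2Y_B^2/2$. Therefore
$$\|\mu-f\|_1\le\Pr\Big[\sum_BY_B\le H(\mu)-\epsilon n\Big]\le e^{-\lambda\epsilon n+5\lambda^2kn}.$$
Taking $\lambda=\epsilon/(10k)$ gives the bound $e^{-\epsilon^2n/(20k)}$. ∎

### A.2 Proof of Lemma 4

We use the following observation twice. Let $W$ be a uniformly random subspace of dimension $w$ in a binary space of dimension $d$, and let $\Lambda$ be a fixed subset of that space. Then
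$$|\Lambda|\le2^{d-w}L^{-2}\quad\Longrightarrow\quad\Pr\big[|W\cap\Lambda|>L\big]\le L^{-2\ell}.\tag{8}$$
Indeed, more than $2^\ell$ vectors include $\ell$ independent ones. Any $\ell$ given independent vectors all lie in $W$ with probability at most $2^{(w-d)\ell}$. A union bound over the at most $|\Lambda|^\ell$ tuples gives (8).

**Step 1: a finite family.** Call a $k$-product a *grid distribution* if all the probabilities in its factors are multiples of $n^{-3}$. Counting partitions too, there are at most
$$n^n(n^3+1)^{n2^k}=2^{O(n^{3/2}\log n)}$$
of them. For each one of entropy at least $N+2\epsilon n$, let $f$ be given by Lemma 3.

Below we apply (8) at most $2^{n+1}$ times for each $f$. Since $L^{-2\ell}=2^{-\Omega(n^2/\log^2n)}$, all these applications succeed together with probability at least $1-2^{-n}$.

**Step 2: few coefficients on $V'$ matter.** Order all vectors $v$ by decreasing $|\hat f(v)|$. Cut the list into consecutive pieces $\Lambda_0,\Lambda_1,\dots$ of size $2^{n-N}L^{-4}$. By (8), each piece meets $V'$ in at most $L$ vectors.

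For $v\in\Lambda_{i+1}$, the value $\hat f(v)^2$ is at most the average of $\hat f^2$ over $\Lambda_i$. Consequently
$$|V'\cap\Lambda_0|\le L,\qquad\sum_{v\in V'\setminus\Lambda_0}\hat f(v)^2\le\frac{L\cdot2^{n-N-\epsilon n}}{2^{n-N}L^{-4}}\le L^{-40}.\tag{9}$$

**Step 3: from most cosets to all cosets.** Condition on $V'$, and consider those $f$ for which
$$\sum_{v\in V'\setminus\{0\}}\hat f(v)^2\le L^{-8}.\tag{10}$$
Let $\Gamma=\mathbb F_2^n/V'^\perp$, which has $2^NL^2$ elements. For $\alpha\in\Gamma$ put $F(\alpha)=|\Gamma|\sum_{x\in\alpha}f(x)$. The mean of $F$ is $\hat f(0)\ge1-L^{-20}$. Its variance is the left side of (10). By Chebyshev's inequality, the set
$$\Lambda=\{\alpha:F(\alpha)<\hat f(0)-L^{-2}\}$$
has density at most $L^{-4}$.

Given $V'$, the space $W=V^\perp/V'^\perp$ is a uniformly random subspace of $\Gamma$ with $L^2$ elements. Apply (8) to every translate of $\Lambda$. Each coset of $W$ then has at most $L$ of its $L^2$ points in $\Lambda$.

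For a coset $C$ of $V^\perp$, the number $2^N\sum_{x\in C}f(x)$ is the average of $F$ over a coset of $W$. Since $F\ge0$,
$$2^N\sum_{x\in C}f(x)\ge(1-L^{-1})(1-L^{-20}-L^{-2})\ge1-2/L.\tag{11}$$

**Step 4: arbitrary $k$-products.** Let $H(\mu)\ge N+3\epsilon n$. In each factor $\mu_B$, replace every cumulative sum $z$ by $n^{-3}\lfloor n^3z+u_B\rfloor$. Here the $u_B$ are independent and uniform in $[0,1)$.

This rounding is unbiased. It writes $\mu$ as a mixture of grid distributions $\mu'$, in which each probability of each factor has moved by at most $n^{-3}$. Every such $\mu'$ satisfies
$$H(\mu')\ge H(\mu)-o(1)\ge N+2\epsilon n,\qquad|\hat\mu'_B(u)-\hat\mu_B(u)|\le n^{-5/2}.$$
Let $f$ be the function attached to $\mu'$.

For (a), all $\hat\mu_B(u)$ are at least $\epsilon$. So
$$\hat\mu'(v)\ge\big(1-n^{-5/2}/\epsilon\big)^n\hat\mu(v)\ge\hat\mu(v)/2 .$$
If $\hat\mu(v)\ge L^{-15}$, it follows that $\hat f(v)>L^{-20}$. By (9), any such $v\in V'$ belongs to $\Lambda_0$, and there are at most $L$ of them.

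For (b), we have
$$\hat\mu'_B(u)^2\le\hat\mu_B(u)^2+2n^{-5/2}\le\big(1+2n^{-5/2}/\epsilon\big)\big(\epsilon+(1-\epsilon)\hat\mu_B(u)^2\big).$$
Hence (3) gives $\hat\mu'(v)^2\le2L^{-11}$ on $V'\setminus\{0\}$, and so $|\hat f(v)|\le L^{-5}$ there. By (9), the left side of (10) is at most $L^{-9}+L^{-40}\le L^{-8}$.

Now (11) gives $\mu'(C)\ge(1-2/L)2^{-N}$ for every coset $C$. Averaging over $\mu'$ gives the same bound for $\mu$. ∎
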